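\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Eg}[Thm]{Example}

\newcommand{\Xcal}{\mathcal{X}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\setminus}
\newcommand{\ins}{\subseteq}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\sep}[1]{\mathrel{{\perp\mkern-10mu\perp}^{\sigma}_{#1}}}
\DeclareMathOperator{\doit}{do}

\title{A Short Proof of the Causal Calculus\\ with Cycles and Latent Confounders}
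\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the three rules of \emph{causal calculus} that Forr\'e and Mooij established for \emph{input/output structural causal models (ioSCMs)}. Cycles, latent confounders, non-linear mechanisms and arbitrary distributions are all allowed. A \emph{$\sigma$-separation} statement divides the model between two parties who have independent noise and communicate only through the conditioning variables. The interventions in question affect only the second party, and the posterior of the first party's noise does not depend on how the second party behaves. This yields all three rules at once, each with a single Markov kernel that is valid for all intervention values. The proof uses no acyclification, no previously known Markov property, no separoid calculus and no extended model.
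\end{abstract}

\section{INTRODUCTION}

A causal model describes one distribution for every intervention. The \emph{causal calculus} (see \cite{Pea95}) reads off from the graph of the model when conditional distributions taken from this family agree. Forr\'e and Mooij proved its three rules for \emph{ioSCMs}, a class of models with feedback, latent confounders and no restriction on the distributions (see \cite[Thm.~7.2]{FM19}). Their theorem is the subject of this paper.

The known proof has several layers. The model is first extended by variables that indicate the interventions. The rules are then deduced from the $\sigma$-separation Markov property of the extended model. That property is obtained by constructing an acyclic model, comparing $\sigma$-separation in the old graph with d-separation in the new one, and invoking the global Markov property of acyclic models (see \cite{FM17,FM18,BFPM21}). Recent treatments keep this acyclification strategy (see \cite{FM25,BM26}). For continuous variables one also wants a version of the conditional distribution that is common to all interventions. This has been supplied by a further layer, transitional conditional independence and its asymmetric separoid rules (see \cite{For21,FM25,Che26}).

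We replace all these layers by two short lemmas. One divides the graph into two sides (Lem.~\ref{sides}). The other computes a posterior one message at a time (Lem.~\ref{messages}). Beyond elementary measure theory we quote only the existence of conditional distributions that depend measurably on a parameter. This fact is already needed to regard the expressions in the three rules as Markov kernels.

Both lemmas have precedents. In acyclic graphs, d-separation can be tested by deleting the edges out of the conditioning set in an ancestral subgraph (see \cite{Dar09}). This test underlies the soundness proofs in \cite{FK23,DEEF26}, of which the first covers standard Borel spaces. Our first side is a cyclic analogue of the requisite nodes of \cite{Sha98}. The closest approach to the causal calculus is that of Heymann, De Lara and Chancelier \cite{HDC21}. They also split the noise and the conditioning set in two, merge the three rules into one and allow cycles, but they use a different separation criterion and require countable spaces. Treating a strongly connected component as one block goes back to \cite{Spi95,FM17}. Lem.~\ref{messages} is a measure-theoretic form of two familiar facts: the rectangle property of communication protocols with private coins (see \cite{BJKS04}), and the irrelevance of the policy for the posterior in a sequential experiment (see \cite{LS20}). Our contribution is to show that $\sigma$-separation directly provides such a protocol, with one party's behaviour common to all the interventions being compared.

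We begin by recalling ioSCMs. We then prove the two lemmas and combine them into a Markov property that holds across interventions. The three rules are special cases of it. For completeness we also recover the $\sigma$-separation criterion and the general adjustment formula of \cite{FM19}.

\section{INPUT/OUTPUT STRUCTURAL CAUSAL MODELS}

Graphs are finite and maps are measurable. As in \cite{FM19}, we take all spaces to be standard Borel, since conditional distributions occur (but see Supplementary Material \ref{spaces}). An empty product of spaces is a point.

\begin{Def}[Components and loops]
In a directed graph, $\Pa(A)$ denotes the parents of a node set $A$, and $\Anc(A) \supseteq A$ its ancestors. The \emph{(strongly connected) component} $\Sc(v)$ consists of the nodes that are both ancestors and descendants of $v$, including $v$. A \emph{loop} is a non-empty node set whose induced subgraph has only one component. The components can always be listed in a \emph{topological order}, i.e.\ so that all edges between different components point forward.
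\end{Def}

\begin{Def}[ioSCM, see \cite{FM19}]
An \emph{ioSCM} $M$ is given by:\footnote{In \cite{FM19} the mechanisms of nested loops must also be compatible, and every observed node must have a parent in $U \cup J$. We need neither condition.}
\begin{enumerate}
\item a directed graph $G^+$ whose nodes are partitioned into observed nodes $V$, latent nodes $U$ and input nodes $J$, where the nodes in $U \cup J$ have no parents,
\item a space $\Xcal_v$ for each node $v$, with $\Xcal_A := \prod_{v \in A} \Xcal_v$,
\item a product probability measure $\Pr_U = \bigotimes_{u \in U} \Pr_u$ on $\Xcal_U$,
\item a mechanism $g_S : \Xcal_{\Pa(S) \sm S} \to \Xcal_S$ for each loop $S \ins V$.
\end{enumerate}
For an input $x_J \in \Xcal_J$ the variables of $M$ live on the probability space $(\Xcal_U,\Pr_U)$. Here $X_U$ is the identity, $X_J := x_J$, and $X_S := g_S(X_{\Pa(S) \sm S})$ for the components $S \ins V$ in topological order.
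\end{Def}

\begin{Def}[Interventions and regimes]
\leavevmode
\begin{enumerate}
\item For $W \ins V \cup J$, the ioSCM $M_{\doit(W)}$ arises by deleting all edges into nodes of $W$, declaring these nodes inputs, and keeping the mechanisms of the loops disjoint from $W$.
\item For $T \ins V$, a \emph{$T$-regime} $r$ consists of a subset $T' \ins T$ and a value $x_{T' \cup J} \in \Xcal_{T' \cup J}$. We write $X^r$ for the variables of $M_{\doit(T')}$ at this input.
\end{enumerate}
\end{Def}

An intervention may break cycles. Nevertheless, every regime can be described with the components and parent sets of the original graph.

\begin{Rem}
For every $T$-regime $r$ and every component $S \ins V \cup J$ of $G^+$ there is a map $g^r_S$ with
\begin{equation}\label{blocks}
X^r_S = g^r_S\big(X^r_{\Pa(S) \sm S}\big), \qquad \text{where } g^r_S = g_S \text{ if } S \cap (T \cup J) = \emptyset.
\end{equation}
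Indeed, deleting edges can only split components, so $S$ is a union of components of the intervened graph. Substituting their mechanisms (constants, at input nodes) into each other in topological order gives $g_S^r$. If $S$ misses $T \cup J$, it remains a component with the same parents and the same mechanism.
\end{Rem}

\section{CONDITIONING ON MESSAGES}

This section contains the probabilistic part of the proof. No graph appears in it.

\begin{Def}[Version]
For random variables $\xi,\zeta$, a Markov kernel $K$ is a \emph{version} of $\Pr(\xi|\zeta)$ if
\[ \E\,\varphi(\xi,\zeta) = \E \int \varphi(a,\zeta)\,K(da|\zeta) \qquad \text{for all maps } \varphi \ge 0. \]
Equivalently, $K(F|\zeta) = \Pr(\xi \in F|\zeta)$ a.s.\ for every measurable $F$. The kernel may ignore some coordinates of $\zeta$.
\end{Def}

\begin{Thm}[{Conditioning with a parameter, see \cite[Thm.~1.25]{Kal17}}]
\label{disint}
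For every Markov kernel $K(da|t)$ and every map $f(a,t)$, between standard Borel spaces, there is a Markov kernel $K'(da|t,m)$ such that for every $t$ and all maps $\varphi \ge 0$:
\[ \int \varphi\big(a,f(a,t)\big)\,K(da|t) = \iint \varphi\big(a',f(a,t)\big)\,K'\big(da'\,|\,t,f(a,t)\big)\,K(da|t). \]
In words, $K'(\cdot|t,m)$ is $K(\cdot|t)$ conditioned on $f(\cdot,t)=m$.
\end{Thm}

Now let two parties hold independent random variables $\alpha$ and $\beta$. They announce messages in a fixed order. Each message is computed from the speaker's own variable and the earlier messages.

\begin{Lem}[Messages]
\label{messages}
Let $\alpha,\beta$ be independent. Fix $n$ message spaces, a set $N \ins \{1,\dots,n\}$ and maps $f_k$, $k \in N$. Given further maps $h_k$, $k \notin N$, define $\tau=(\tau_1,\dots,\tau_n)$ by
\[ \tau_k := \begin{cases} f_k(\alpha,\tau_{<k}) & \text{if } k \in N,\\ h_k(\beta,\tau_{<k}) & \text{if } k \notin N. \end{cases} \]
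Then there is one Markov kernel $K(\cdot|\tau)$ that is a version of $\Pr(\alpha|\beta,\tau)$ for every choice of the $h_k$.
\end{Lem}
\begin{proof}
We use induction on $n$. For $n=0$ take the law of $\alpha$. Now let $K$ be the kernel for $\tau_{<n}$.

If $n \notin N$, then $(\beta,\tau)$ and $(\beta,\tau_{<n})$ generate the same $\sigma$-algebra, so we keep $K$.

If $n \in N$, take the kernel $K'$ that Thm.~\ref{disint} gives for $K$ and $f_n$. It does not depend on the $h_k$. For $\varphi \ge 0$ put $\psi(b,t,m) := \int \varphi(a,b,t,m)\,K'(da|t,m)$. Then
\begin{align*}
\E\,\varphi(\alpha,\beta,\tau)
&= \E \int \varphi\big(a,\beta,\tau_{<n},f_n(a,\tau_{<n})\big)\,K(da|\tau_{<n}) \\
&= \E \int \psi\big(\beta,\tau_{<n},f_n(a,\tau_{<n})\big)\,K(da|\tau_{<n})
\;=\; \E\,\psi(\beta,\tau).
\end{align*}
The outer equalities are the induction hypothesis, and the middle one is the defining property of $K'$. So $K'$ is the required kernel.
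\end{proof}

\section{$\sigma$-SEPARATION}

We now find the two parties in the graph.

\begin{Def}[Induced and extended graph, see \cite{FM19}]
The \emph{induced graph} $G$ of $M$ is the subgraph of $G^+$ on $V \cup J$, together with a bidirected edge $v \leftrightarrow w$ whenever $v \neq w$ have a common parent in $U$. The \emph{extended graph} $\hat G$ has, in addition, a node $I_v$ and an edge $I_v \to v$ for each $v \in V$. We put $I_j := j$ for $j \in J$, and $I_T := \{I_v \,|\, v \in T\}$.
\end{Def}

Components refer to directed edges only, so for $v \in V \cup J$ the set $\Sc(v)$ is the same in $G^+$, $G$ and $\hat G$. A walk may repeat nodes and edges, and may consist of one node. A \emph{collider} is an inner position of a walk at which two arrowheads meet.

\begin{Def}[$\sigma$-Separation, see \cite{FM17,FM19}]
Fix a node set $C$. Call an edge $v \to w$ \emph{cut} if $v \in C$ and $w \notin \Sc(v)$. A walk is \emph{$C$-$\sigma$-open} if:
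\begin{enumerate}
\item its endnodes lie outside $C$,
\item all its colliders lie in $C$,
\item it uses no cut edge, in either direction.
\end{enumerate}
We write $A \sep{G} B \mid C$ if $G$ contains no such walk from $A$ to $B$, and likewise for $\hat G$.
\end{Def}

Point 3 restates the chain and fork conditions of \cite[Def.~4.2]{FM19}, which say that a non-collider in $C$ may point, along the walk, only to nodes of its own component.

\begin{Lem}[Two sides]
\label{sides}
Let $A,B,C \ins V \cup J$ and $T \ins V$ satisfy
\begin{equation}\label{hyp}
J \ins B \cup C, \qquad A \sep{G} B \mid C, \qquad A \sep{\hat G} I_T \mid C.
\end{equation}
Put $D := \Anc(A \cup B \cup C)$, taken in $G^+$. Then there is a set $R \ins D$ such that:
\begin{enumerate}
\item $R$ contains $A \sm C$ and is disjoint from $B \sm C$, $T$ and $J$,
\item every edge of $G^+$ between $R$ and $D \sm R$ is cut.
\end{enumerate}
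\end{Lem}
\begin{proof}
Call a walk in $G^+$ \emph{good} if it starts in $A \sm C$, has all its colliders in $C$ and uses no cut edge. Let $R$ consist of those $v \in D$ at which some good walk ends such that $v \in C$ or the walk has no arrowhead at its end. Such a walk stays good when any uncut edge at $v$ is appended.

1. Walks with one node give $A \sm C \ins R$. A good walk ending in $B \sm C$ would yield a $C$-$\sigma$-open walk in $G$, contradicting \eqref{hyp}. To see this, replace each passage $v \leftarrow u \to w$ with $u \in U$ by $v \leftrightarrow w$ if $v \ne w$, and by the single node $v$ if $v=w$. (If this $v$ is a collider afterwards, it was one before.) So no good walk ends in $B \sm C$. For $v \in R \cap T$, appending $v \leftarrow I_v$ and making the same replacements would also contradict \eqref{hyp}. Finally, a node of $J$ lies in $B \sm C$ or in $C$, and in the latter case all its edges are cut, so no good walk reaches it.

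2. Let $p \to v$ be an uncut edge with $p,v \in D$. If $v \in R$, appending this edge shows $p \in R$. Conversely, let $p \in R$. Append the edge, and then a shortest directed path $\delta$ from $v$ to $A \cup B \cup C$, possibly of length zero. Only the last node $e$ of $\delta$ can lie in $C$, so no edge of $\delta$ is cut and the walk is good. Hence $e \notin B \sm C$. If $e \in C$, continue the walk backwards along $\delta$ to $v$. Otherwise $e \in A \sm C$, and we use the reverse of $\delta$ on its own. In both cases the resulting walk shows $v \in R$.
\end{proof}

\section{A MARKOV PROPERTY ACROSS REGIMES}

The two sides of the graph now become the two parties, and the conditioning variables become their messages.

\begin{Thm}[One kernel for all regimes]
\label{markov}
Let $M$ be an ioSCM, and let $A,B,C \ins V \cup J$ and $T \ins V$ satisfy \eqref{hyp}. Then there is a Markov kernel $Q$ from $\Xcal_C$ to $\Xcal_A$ that is a version of $\Pr(X^r_A|X^r_B,X^r_C)$ for every $T$-regime $r$.
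\end{Thm}
\begin{proof}
Take $R \ins D$ from Lem.~\ref{sides}. The set $D$ contains its ancestors, so it is a union of components. Edges inside a component are never cut, so each of these components lies in $R$ or in $D \sm R$. List the non-latent ones in topological order as $S_1,\dots,S_n$, and put
\[ \alpha := X_{U \cap R}, \qquad \beta := X_{U \sm R}, \qquad \tau^r_k := X^r_{S_k \cap C}. \]
Then $\alpha$ and $\beta$ are independent, and $\tau^r = X^r_C$.

Consider a node $p \in \Pa(S_k) \sm S_k$. It is latent or lies in an earlier $S_i$. If $p \in C$, its value is part of $\tau^r_{<k}$. If $p \notin C$, its edge into $S_k$ is uncut, so $p$ is on the same side as $S_k$. Induction on $k$ with \eqref{blocks} therefore gives maps $F_k$, $H^r_k$ with
\[ X^r_{S_k} = \begin{cases} F_k(\alpha,\tau^r_{<k}) & \text{if } S_k \ins R,\\ H^r_k(\beta,\tau^r_{<k}) & \text{otherwise.} \end{cases} \]
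The $F_k$ do not depend on $r$, because $R$ misses $T \cup J$. Taking the coordinates in $C$ puts us in the setting of Lem.~\ref{messages}. So one kernel $K(\cdot|x_C)$ is a version of $\Pr(\alpha|\beta,X^r_C)$ for all $r$.

Since $A \sm C \ins R$ and $B \sm C \ins D \sm R$, we can also write
\begin{equation}\label{outputs}
X^r_A = f(\alpha,X^r_C), \qquad X^r_B = h^r(\beta,X^r_C),
\end{equation}
with $f$ independent of $r$. Let $Q(\cdot|x_C)$ be the image of $K(\cdot|x_C)$ under $f(\cdot,x_C)$. Then $Q$ is a version of $\Pr(X^r_A|\beta,X^r_C)$. As it depends only on $X^r_C$, it remains a version when $(\beta,X^r_C)$ is replaced by its function $(X^r_B,X^r_C)$.
\end{proof}

The Markov property on which the original proof rests is a special case.

\begin{Cor}[{$\sigma$-Separation criterion, \cite[Thm.~5.2]{FM19}}]
\label{criterion}
Let $A,B,C \ins V \cup J$ with $A \sep{G} B \mid C$. Draw $X_J$ from any product distribution $\bigotimes_{j \in J}\Pr_j$, independently of $X_U$. Then $X_A$ and $X_B$ are conditionally independent given $X_C$.
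\end{Cor}
\begin{proof}
Make each $j \in J$ an observed node that copies a new latent parent with law $\Pr_j$. This leaves $G$ unchanged. Apply Thm.~\ref{markov} with $T=J=\emptyset$.
\end{proof}

\section{THE THREE RULES OF CAUSAL CALCULUS}

\begin{Not}
\leavevmode
\begin{enumerate}
\item Following \cite{FM19}, node sets now also stand for their variables, and $A \sep{G} B \mid C,\doit(W)$ means that $C$ $\sigma$-separates $A$ from $B$ in the extended graph of $M_{\doit(W)}$.
\item An equation between conditional distributions means that one Markov kernel is a version of both sides, simultaneously for all values of the intervened variables.
\item The node sets need not be disjoint. A node that occurs twice in a condition has the same value in both places.
\end{enumerate}
\end{Not}

\begin{Thm}[{Causal calculus, \cite[Thm.~7.2]{FM19}}]
\label{rules}
For every ioSCM $M$, all $X,Y,Z \ins V$ and all $W$ with $J \ins W \ins V \cup J$ the following hold.
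\begin{enumerate}
\item Insertion/deletion of observations: $Y \sep{G} X \mid Z,\doit(W)$ implies
\[ \Pr(Y|X,Z,\doit(W)) = \Pr(Y|Z,\doit(W)). \]
\item Action/observation exchange: $Y \sep{G} I_X \mid X,Z,\doit(W)$ implies
\[ \Pr(Y|\doit(X),Z,\doit(W)) = \Pr(Y|X,Z,\doit(W)). \]
\item Insertion/deletion of actions: $Y \sep{G} I_X \mid Z,\doit(W)$ implies
\[ \Pr(Y|\doit(X),Z,\doit(W)) = \Pr(Y|Z,\doit(W)). \]
\end{enumerate}
\end{Thm}
\begin{proof}
We work in $M_{\doit(W)}$, whose set of inputs is $W$. Each hypothesis stays true when $W$ is added to the conditioning set: all edges at $W$ are then cut, so an open walk avoids $W$ and was already open before. Also, separation in the extended graph implies separation in the induced graph. So Thm.~\ref{markov} applies with $A=Y$ and:
\[
\begin{array}{c|ccc}
\text{rule} & B & C & T \\ \hline
1 & X & Z \cup W & \emptyset \\
2 & \emptyset & X \cup Z \cup W & X \sm W \\
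3 & \emptyset & Z \cup W & X \sm W
\end{array}
\]
Intervened variables are constants, so conditioning on them only inserts their values into $Q$. In rule 1, $Q$ is a version of the left side that depends only on $Z$ and $W$, hence also a version of the right side. In rules 2 and 3, the regimes with $T'=T$ give the left side and those with $T'=\emptyset$ give the right side.
\end{proof}

\begin{Rem}
\leavevmode
\begin{enumerate}
\item For discrete variables the two sides agree wherever both are defined. In general $Q$ does not depend on the regime, so its defining identity can be integrated against any distribution on the regimes. This gives the almost sure equalities in the sense of \cite[Def.~3.1]{FM19}. For arbitrarily chosen versions, rules 2 and 3 require absolute continuity assumptions even in acyclic models (see \cite{Che26}).
\item The proof only needs the weaker hypotheses in which $W$ is conditioned on. In rules 2 and 3 the same kernel also serves for interventions on any subset of $X$.
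\end{enumerate}
\end{Rem}

\begin{Eg}
Let $G$ consist of two cycles $x \rightleftarrows x'$ and $y \rightleftarrows y'$ and the edges $z \to x'$, $x \to y$ and $z \leftrightarrow y'$. For $C=\{x,z\}$ the cut edges are $z \to x'$ and $x \to y$. The first party owns $z,y,y'$ and their latent parents. It announces $z$, the second party replies with $x$, and the first party computes $y$. An intervention on $x$ breaks the cycle $x \rightleftarrows x'$, but this only changes how the reply is produced. Hence $\Pr(y|\doit(x),z) = \Pr(y|x,z)$.
\end{Eg}

\section{ADJUSTMENT CRITERIA}

The adjustment formula under selection bias follows by the computation of \cite{FM19}. In Supplementary Material \ref{adjust-proof} we repeat it with the kernels of Thm.~\ref{markov}, in order to specify the versions.

\begin{Cor}[{General adjustment, \cite[Thm.~8.2]{FM19}}]
\label{adjust}
Let $X,Y,Z_0,Z_+,L,C,S \ins V$, $Z := (Z_0,Z_+)$ and $J \ins W \ins V \cup J$. Suppose that:
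\begin{enumerate}
\item $(Z_0,L) \sep{G} I_X \mid C,\doit(W)$,
\item $Y \sep{G} (I_X,Z_+) \mid C,X,Z_0,L,\doit(W)$,
\item $Y \sep{G} S \mid C,X,Z,\doit(W)$,
\item $L \sep{G} X \mid C,Z,\doit(W)$.
\end{enumerate}
Then the two conditional distributions on the right have versions such that for every $s$:
\[ \Pr(Y|C,\doit(X),\doit(W)) = \int \Pr(Y|X,Z,C,S=s,\doit(W))\,d\Pr(Z|C,\doit(W)). \]
\end{Cor}

\section{CONCLUSION}

We derived the three rules of causal calculus for ioSCMs directly from the definitions, with one argument about walks and one induction over messages. Cycles need no separate treatment, because $\sigma$-separation never cuts an edge inside a strongly connected component, so every cycle belongs to one party. Interventions need no extended model, because they change only the second party's maps, which do not enter the construction of the kernel. The ID algorithm of \cite{FM19} builds on rule 2 and was not revisited here.

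\clearpage
\appendix
\noindent{\Large\bf SUPPLEMENTARY MATERIAL}

\medskip\noindent
Nothing below is used in the proof of Thm.~\ref{rules}.

\section{MORE GENERAL SPACES}
\label{spaces}

\begin{Rem}
Thm.~\ref{rules} remains true if only the observed spaces are standard Borel. The finitely many $g_S$ have countably generated codomains, and every measurable subset of a product lies in the $\sigma$-algebra generated by countably many rectangles. So for each $w \in U \cup J$ there are measurable sets $E_{w,1},E_{w,2},\ldots \ins \Xcal_w$ such that all $g_S$ stay measurable when each $\Xcal_w$ carries only the $\sigma$-algebra these sets generate. By the Doob--Dynkin factorization lemma, the $g_S$ factor measurably through the maps $x_w \mapsto (1_{E_{w,i}}(x_w))_i \in \{0,1\}^{\mathbb N}$. We may thus replace each such $\Xcal_w$ by $\{0,1\}^{\mathbb N}$ without changing any observed variable in any regime.
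\end{Rem}

\begin{Rem}
Cor.~\ref{criterion} holds for arbitrary measurable spaces. In place of Lem.~\ref{messages} it suffices to know that $\alpha$ and $\beta$ are conditionally independent given $\tau_{\le k}$, for each $k$. This is true for $k=0$. A message of the second party preserves it, by the $\sigma$-algebra argument for $n \notin N$ in that lemma. A message of the first party preserves it by symmetry. The claim then follows from \eqref{outputs}.
\end{Rem}

\section{ADJUSTMENT CRITERIA - PROOF}
\label{adjust-proof}

\begin{proof}[Proof of Cor.~\ref{adjust}]
As for Thm.~\ref{rules}, we work in $M_{\doit(W)}$ and add $W$ to all conditioning sets. We omit $W$ from the notation. By conditions 1 and 2, Thm.~\ref{markov} gives kernels $Q_1(dz_0,dl|c)$ and $Q_2(dy|x,z_0,l,c)$. They are versions of $\Pr(Z_0,L|C)$ and $\Pr(Y|X,Z,L,C)$, both with and without $\doit(X)$. So $\int Q_2\,dQ_1$ is a version of $\Pr(Y|C,\doit(X))$.

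Multiplying $Q_1$ by a version of $\Pr(Z_+|Z_0,L,C)$ gives a version of $\Pr(Z,L|C)$. By Thm.~\ref{disint} it factors as $\Lambda_1(dl|z,c)\,\Lambda_2(dz|c)$. Put
\[ Q(dy|x,z,c) := \int Q_2(dy|x,z_0,l,c)\,\Lambda_1(dl|z,c). \]
Then $\int Q\,d\Lambda_2 = \int Q_2\,dQ_1$ for all $(x,c)$, and $\Lambda_2$ is a version of $\Pr(Z|C)$. By condition 4 and rule 1, $\Lambda_1$ is a version of $\Pr(L|X,Z,C)$, so $Q$ is a version of $\Pr(Y|X,Z,C)$. By condition 3 and rule 1, $Q$ is also a version of $\Pr(Y|X,Z,C,S)$.
\end{proof}

\end{document}
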